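# Tight Worst-Case Bounds and an Approximation Scheme for the Stochastic Capacitated Traveling Salesmen Location Problem with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** A facility and a circular service zone around it are chosen before one of $K$ realizations of the customers is observed. Routing costs $\alpha$ per unit inside the zone and $\beta>\alpha$ per unit if the zone must be enlarged. For an approach based on a heuristic of Simchi-Levi, Bertazzi and Maggioni proved a tight ratio of $6\sqrt3/5$ for one realization and a zone of maximum radius, and unboundedness in general. Under the cost convention of their analysis, we give a closed-form bound for all instances in terms of $\lambda=\beta p_{\min}/\alpha$, where $p_{\min}$ is the smallest probability of a realization. For $K\le2$ this bound is tight for all prices and probabilities. For $K\ge4$ the worst-case ratio lies between $1/\lambda+1/4$ and $1/\lambda+5$. We also show that their second-order cone approach has unbounded ratio when charged the original cost, and we give a $(1+\varepsilon)$-approximation scheme for that cost.

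**Keywords** Location-Routing · Worst-Case Analysis · Recourse · Approximation Scheme

**Mathematics Subject Classification** 90C15 · 90B06 · 90B85 · 68W25

## 1 Introduction

The site of a depot is usually fixed long before the routes leaving it are known. Surveys of location under uncertainty and of location-routing can be found in [1] and [2], respectively.

A basic model combining the two subjects is due to Burness and White [3], who minimize the expected length of a tour through a random set of customers. Simchi-Levi [4] considered salesmen of capacity $q$ and gave a heuristic with relative worst-case error $3/2-3/(2q)$. Bertazzi and Maggioni [5, 6] added a circular service zone that can be enlarged at a higher price, with routing costs estimated along the lines of [7, 8]. Their model is the *Stochastic Capacitated Traveling Salesmen Location Problem with Recourse* (SCTSLP-R).

Two approaches are proposed in [5]. The first, *SL*, adapts the heuristic of [4]. For a single realization, its ratio to the optimum is at least $\sqrt3$ if its radius equals the diameter of the customer set [5, Theorem 3.1]. The ratio is at most $6\sqrt3/5$, tightly, if the radius equals the diagonal of the region [5, Theorem 3.2]. With a growing number $K$ of equiprobable realizations the ratio is unbounded [5, Theorem 3.3], and the estimate given there grows like $\sqrt K$. The second approach, *SSOCP*, solves a second-order cone program with a surrogate objective and is assessed numerically. We know of no later worst-case results for the problem.

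We determine the worst-case ratio of the *SL* without any assumption on its radius, using the cost convention of the worst-case analysis in [5] (see Section 2). Let $\alpha<\beta$ be the two unit prices, $p_{\min}$ the smallest probability of a realization, and $\lambda=\beta p_{\min}/\alpha$. The results are as follows, where $g$ is the explicit function of Lemma 3.1.

| Realizations | Worst-case ratio of the *SL* |
|---|---|
| any $K$ | at most $2/g(\lambda)$ |
| $K=1,2$ | exactly $2/g(\lambda)$ |
| $K=3$ | between $1/\lambda+1/4$ and $\frac43(1/\lambda+5)$ |
| $K\ge4$ | between $1/\lambda+1/4$ and $1/\lambda+5$ |
| any $K$, equiprobable | between $\alpha K/\beta+1/4$ and $\alpha K/\beta+5$ |

The constant $6\sqrt3/5$ is the value of $2/g(\lambda)$ at $\lambda=1$. Since $2/g(\lambda)\sim2/\lambda$ as $\lambda\to0$, two realizations already make the ratio unbounded. The leading coefficient falls from 2 to 1 with four realizations, and three do not suffice for this. We then prove that the *SSOCP* can lose a factor of order $\sqrt K$. Finally, we give an approach with ratio $1+\varepsilon$, whose running time is polynomial in the number of customers, $1/\varepsilon$ and $\log(1/p_{\min})$.

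The two-corner instance and the function $G_1$ used below come from the proof of [5, Theorem 3.2]. We treat the location rule of the *SL* as an ordered median [9], and Lemma 3.2 is a quantitative form, for this rule, of the classical resistance of medians to outliers [10, 11]. Searching a grid around a rough centre is a standard idea. It was used in [12] for the expected radius of an enclosing ball (see also [13]), a convex problem with no first-stage radius.

Section 2 states the problem. Sections 3 and 4 analyze the *SL* and the *SSOCP*. Section 5 presents the approximation scheme, and Section 6 concludes.

## 2 Problem Description

There are $N$ salesmen of capacity $q$ and $K$ realizations. Realization $k$ has probability $p_k>0$ and consists of a set $S_k$ of $n=Nq$ customers in a square of side $L$. The total number of customers is $R=Kn$. Customers may share a position, but we assume that they do not all coincide. For $u\in\mathbb R^2$, let
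$$r_k(u)=\max_{x\in S_k}\|x-u\|,\qquad \rho(u)=\max_k r_k(u),\qquad A=\frac Rq,\qquad B=0.57\sqrt{\pi R}.$$

A solution is a centre $u$ together with a radius $r\in[0,\rho(u)]$. With $t=r/r_{\max}$, the routing estimates of [5] are
$$D_1(r)=Art+Br\sqrt t,\qquad D_2(r,s)=A(r+s)(1-t)+B\sqrt{(s^2-r^2)(1-t)}.$$
Recourse is paid only for the realizations that the zone does not cover, so the expected cost is
$$z(u,r)=\alpha D_1(r)+\beta\sum_{k:\,r_k(u)>r}p_kD_2(r,r_k(u)).\tag{1}$$
We write $z^*$ for its infimum, and $x^+$ for $\max\{x,0\}$.

The quantity $r_{\max}$ needs a comment. It is introduced in [5] as $\sqrt2L$. However, that paper charges $\alpha(A+B)r$ to every zone covering all customers, and the proof of its Theorem 3.2 takes $r_{\max}$ to be the covering radius. We follow this usage and set
$$r_{\max}=\rho(u).$$
Cost ratios then do not depend on the unit of length. Remark 3.1 gives the counterpart of Theorem 3.1 for the constant value $\sqrt2L$.

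## 3 The Approach based on the Heuristic of Simchi-Levi

Let $d_1(a)\le\dots\le d_R(a)$ be the distances from customer $a$ to all the customers. With the request probabilities $1/R$ used in [5], the approach takes the following form.

*SL*

1. For every customer $a$, evaluate
$$\Phi(a)=\sum_{i=1}^Rw_id_i(a),\qquad w_i=\frac1R\left[\frac1q+\Big(1-\frac1q\Big)\Big(1-\frac1R\Big)^{i-1}\right].$$
2. Place the facility at a minimizer $a^*$ of $\Phi$, and take the radius $r^{SL}=\rho(a^*)$.

The cost is $z^{SL}=\alpha(A+B)r^{SL}$. Our results hold for any tie-breaking rule. The weights are non-increasing, and $1-1/R\ge e^{-1/(R-1)}$ gives
$$\frac1{eR}\le w_i\le\frac1R,\qquad w_{i+j}\ge e^{-j/(R-1)}w_i.\tag{2}$$
We split the weights into $K$ consecutive blocks of length $n$, and denote the sum of block $k$ by $W_k$.

For fixed $\alpha$, $\beta$ and $p_1,\dots,p_K$, let $\Gamma$ be the supremum of $z^{SL}/z^*$ over $N$, $q$ and the positions of the customers. Recall that $\lambda=\beta p_{\min}/\alpha$.

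### 3.1 A Tight Bound for All Instances

Define
$$G_\lambda(t)=t^{3/2}+\lambda(1-t)\sqrt{1+t},\qquad g(\lambda)=\min_{0\le t\le1}G_\lambda(t).$$

**Lemma 3.1** *If $\lambda\ge3\sqrt2/4$, the minimum is attained at $t_\lambda=1$, and $g(\lambda)=1$. If $0<\lambda<3\sqrt2/4$, the minimizer and the minimum are*
$$t_\lambda=\frac{3-\sqrt{9-8\lambda^2}}{3\big(1+\sqrt{9-8\lambda^2}\big)},\qquad g(\lambda)=\lambda\,\frac{3+t_\lambda}{3\sqrt{1+t_\lambda}}.$$
*In particular, $g(1)=5/(3\sqrt3)$, $g(\lambda)\ge\min\{1,2\sqrt2\lambda/3\}$, and $g(\lambda)\sim\lambda$ as $\lambda\to0$.*

*Proof* The derivative $G_\lambda'(t)$ has the sign of $\psi(t)-\lambda$, where $\psi(t)=3\sqrt{t(1+t)}/(1+3t)$. Since $(\psi^2)'=9(1-t)/(1+3t)^3$, the function $\psi$ increases from $0$ to $3\sqrt2/4$ on $[0,1]$. This settles the first case. In the second case, solving $\psi(t)=\lambda$ gives $t_\lambda$. Substituting $\sqrt t=\lambda(1+3t)/(3\sqrt{1+t})$ in $G_\lambda$ then gives $g(\lambda)$. The last claims follow from $t_1=1/3$, from $(3+t)^2\ge8(1+t)$, and from $t_\lambda\to0$. □

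The next theorem extends Theorem 3.2 of [5] to every radius and every number of realizations, and gives the exact dependence on the prices.

**Theorem 3.1** *In every instance, $z^{SL}/z^*\le2/g(\lambda)$. If $K\in\{1,2\}$, then $\Gamma=2/g(\lambda)$ for all prices and probabilities.*

*Proof* Take any solution $(u,r)$, and put $\rho=\rho(u)$ and $t=r/\rho$. Any two customers are within distance $2\rho$, so $z^{SL}\le2\alpha(A+B)\rho$. In the sum in (1), keep only one realization with $r_k(u)=\rho$. This gives
$$z(u,r)\ge\alpha\rho\Big[A\big(t^2+\lambda(1-t^2)\big)+BG_\lambda(t)\Big],\tag{3}$$
which also holds for $t=1$. We have $t^2+\lambda(1-t^2)\ge\min\{1,\lambda\}\ge g(\lambda)$, because $G_\lambda(1)=1$ and $G_\lambda(0)=\lambda$. Hence $z(u,r)\ge\alpha\rho(A+B)g(\lambda)$, and the bound follows.

For tightness, first let $K=2$ and $p_1=p_{\min}$. Take $N=1$, an even $q=n\ge12$, and $\varepsilon=6/n$. Realization 1 has $n-1$ customers at $(1,0)$ and one at $(-1,0)$. Realization 2 has $n/2$ customers at each of $(0,\pm\varepsilon)$. Put $\ell=\sqrt{1+\varepsilon^2}$, so that $2\varepsilon\le\ell\le2$. By (2),
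$$\Phi(1,0)=\ell W_2+\ell w_n+(2-\ell)w_R\le\ell W_2+\frac1n,$$
$$\Phi(0,\pm\varepsilon)=\ell W_2+2\varepsilon\sum_{n/2<i\le n}w_i\ge\ell W_2+\frac3{en}.$$
Since $3>e$, the facility is placed at a customer of realization 1, and $r^{SL}=2$.

For large $n$ we have $\varepsilon\le t_\lambda$. The zone of radius $t_\lambda$ centred at the origin then covers realization 2, and (3) is an equality for it. As $n\to\infty$, $A$ is constant and $B\to\infty$. Therefore
$$\frac{z^{SL}}{z^*}\ge\frac{2(A+B)}{A\big(t_\lambda^2+\lambda(1-t_\lambda^2)\big)+Bg(\lambda)}\longrightarrow\frac2{g(\lambda)}.$$

For $K=1$, omit realization 2. Every customer location gives $r^{SL}=2$, and the same limit applies. □

Every possible value of $p_{\min}$ occurs with $K\le2$. Thus $2/g(\lambda)$ is the best bound that depends only on $\alpha$, $\beta$ and $p_{\min}$.

**Remark 3.1** Suppose instead that $r_{\max}=\sqrt2L$ is used in (1) for all solutions, including that of the *SL*. Then Theorem 3.1 holds with $2/g(\lambda)$ replaced by
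$$\max\Big\{4,\frac{2\sqrt2}{\hat g(\lambda)}\Big\},\qquad\hat g(\lambda)=\min_{0\le x\le1}\Big(x^{3/2}+\lambda\sqrt{(1-x^2)(2-x)}\Big).$$

To see this, let $\sqrt2L=1$ and $s=r^{SL}\le1$, so that $z^{SL}=\alpha(As^2+Bs^{3/2})$. A solution with $r\ge s/2$ costs at least $z^{SL}/4$. If $r<s/2$, use a realization with $r_k(u)\ge s/2$. The coefficient of $\alpha A$ in (1) is at least $\lambda(r+s/2)(1-r)\ge\lambda s^2/2$. Writing $r=xs/2$ shows that the coefficient of $\alpha B$ is at least $(s/2)^{3/2}\hat g(\lambda)$. The bound follows, since $\hat g(\lambda)\le\sqrt2\lambda$.

For tightness, use the instances above, with the two positions of realization 1 at opposite corners of the square. Taking $q=1$, $N\to\infty$ and the centred zone of radius $1/2$ gives 4. Taking $N=1$, $q\to\infty$ and the centred zones of radii $x/2$, $0<x\le1$, gives $2\sqrt2/\hat g(\lambda)$.

### 3.2 Three or More Realizations

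In the tight instance for $K=2$, a single unlikely realization draws the facility away from the other customers. The next lemma limits this effect when $K$ is larger.

**Lemma 3.2** *Let $K\ge3$ and $u\in\mathbb R^2$. Number the realizations so that the radii $r_k=r_k(u)$ satisfy $r_1\ge\dots\ge r_K$. Let $\tau\ge r_K$ and $E=\sum_{k=2}^{K-1}(r_k-\tau)^+$. Then*
$$\|a^*-u\|\le2\sqrt5\,\tau+E\quad\text{if }K\ge4,\qquad\|a^*-u\|\le6\tau+2E\quad\text{if }K=3.$$

*Proof* Put $d=\|a^*-u\|$. Since $r_2\le\tau+E$, we may assume $d\ge r_2$.

For $\xi\in\mathbb R^R$, let $F(\xi)=\min_\pi\sum_iw_{\pi(i)}\xi_i$, where $\pi$ ranges over all permutations. The function $F$ is monotone and superadditive. By the rearrangement inequality, the minimum gives the largest weights to the smallest entries. So $\Phi(a)$ is the value of $F$ at the vector of distances from $a$.

Let $y$ be a customer of $S_K$ nearest to $a^*$, and let $d_y=\|y-a^*\|\ge d-r_K$. Let $\delta_1\le\dots\le\delta_n$ be the distances from $a^*$ to the customers of $S_1$, and put $T=\sum_{i=1}^nw_{R-n+i}\delta_i$.

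The vector of distances from $a^*$ dominates the sum of two vectors. The first has the entries $\delta_i$ on $S_1$ and zeros elsewhere. The second equals $0$ on $S_1$, $d-r_k$ on $S_k$ for $2\le k\le K-1$, and $d_y$ on $S_K$; these values are non-decreasing in $k$. Therefore
$$\Phi(a^*)\ge T+\sum_{k=2}^{K-1}W_k(d-r_k)+W_Kd_y.$$

To bound $\Phi(y)$ from above, assign block $K+1-k$ to $S_k$. Give the weight $w_1$ to $y$ itself, and order $S_1$ as before. The distances from $y$ are at most $\delta_i+d_y$ on $S_1$, and at most $r_k+r_K$ on $S_k$. Hence
$$\Phi(y)\le T+W_Kd_y+\sum_{k=2}^{K-1}W_{K+1-k}(r_k+r_K)+2(W_1-w_1)r_K.$$

Let $V=W_2+\dots+W_{K-1}$. From $\Phi(a^*)\le\Phi(y)$ we obtain
$$d\le\sum_{k=2}^{K-1}c_kr_k+(1+\chi)r_K,\qquad c_k=\frac{W_k+W_{K+1-k}}V,\qquad\chi=\frac{2(W_1-w_1)}V.$$
The $c_k$ add up to 2, so
$$d\le(3+\chi)\tau+E\max_kc_k.\tag{4}$$

For $k\ge2$, apply (2) with $j=(k-1)n-1$ and $i=2,\dots,n$. Since $j/(R-1)\le(k-1)/K$, we get
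$$W_k\ge e^{-(k-1)/K}(W_1-w_1).$$

If $K=3$, then $c_2=2$ and $\chi\le2e^{1/3}<3$. If $K\ge4$, then
$$3+\chi\le3+\frac2{e^{-1/4}+e^{-1/2}}<4.45<2\sqrt5.$$
In this case we also have $c_k\le1$. This is clear when $k\ne K+1-k$; otherwise $k\ge3$ and $2W_k\le W_{k-1}+W_k\le V$. Both claims now follow from (4). □

We next bound the cost of a solution in terms of the same quantities. For $0\le t\le s\le1$,
$$t^2+(s+t)(1-t)\ge s,\qquad t^{3/2}+\sqrt{(s^2-t^2)(1-t)}\ge\tfrac{24}{25}s^{3/2}.\tag{5}$$
The first left-hand side equals $s+t(1-s)$. For $s>0$, the second is at least $s^{3/2}G_1(t/s)$, because $1-t\ge s-t$, and $g(1)>24/25$.

Fix a solution $(u,r)$ and scale lengths so that $\rho(u)=1$ and $r=t$. With $\mu=\beta/\alpha$, we have $z(u,r)=\alpha(AZ_A+BZ_B)$, where
$$Z_A=t^2+\mu\sum_{r_k>t}p_k(r_k+t)(1-t),\qquad Z_B=t^{3/2}+\mu\sum_{r_k>t}p_k\sqrt{(r_k^2-t^2)(1-t)}.$$

**Lemma 3.3** *Let $K\ge3$, and use the notation of Lemma 3.2 with $\tau=\max\{t,r_K\}$. Then*
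$$Z_A\ge\tau^2+\lambda(1-\tau)(1+\tau+E),\qquad Z_B\ge\tfrac{24}{25}\tau^{3/2}+\lambda\sqrt{1-\tau}\,(1-\tau+E).$$

*Proof* Suppose first that $\tau=t$. Both bounds then follow from $r_1=1$, from $\mu p_k\ge\lambda$, and from $r_k+t\ge\sqrt{r_k^2-t^2}\ge r_k-t$ for $r_k>t$.

Suppose now that $\tau=r_K>t$. Every realization pays recourse, and
$$\mu\sum_kp_k(r_k-\tau)\ge\lambda(1-\tau+E).$$
Writing $r_k+t=(\tau+t)+(r_k-\tau)$, we get
$$Z_A\ge t^2+\mu(\tau+t)(1-t)+\lambda(1-\tau)(1-\tau+E).$$
By (5), the first two terms add up to at least $\tau+(\mu-1)\tau(1-\tau)=\tau^2+\mu\tau(1-\tau)$. Since $\mu\ge2\lambda$, the first bound follows.

Similarly, $\sqrt{r_k^2-t^2}\ge\sqrt{\tau^2-t^2}+(r_k-\tau)$ and $\mu>1$ give
$$Z_B\ge t^{3/2}+\sqrt{(\tau^2-t^2)(1-t)}+\lambda\sqrt{1-\tau}\,(1-\tau+E).$$
The second bound now follows from (5). □

**Theorem 3.2** *For all prices and probabilities, the following hold.*

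1. *$\Gamma\ge\max\{2,\,1/\lambda+1/4\}$ for every $K$.*
2. *If $K\ge4$, then $\Gamma\le1/\lambda+5$.*
3. *If $K=3$, then $\Gamma\le\frac43(1/\lambda+5)$. If, in addition, two realizations have probability $p_{\min}$, then $\Gamma\ge6/(5\lambda)$. Hence part 2 does not extend to $K=3$.*

*Proof* We begin with the upper bounds. Take any solution, with the notation of Lemma 3.3, and put
$$\nu=\min\{2,\ 1+2\sqrt5\,\tau+E\}.$$
We have $r^{SL}\le1+\|a^*-u\|\le2$. For $K\ge4$, Lemma 3.2 gives $r^{SL}\le\nu$. For $K=3$, it gives
$$r^{SL}\le\tfrac13\cdot2+\tfrac23(1+6\tau+2E)=\tfrac43(1+3\tau+E),$$
and hence $r^{SL}\le\frac43\nu$.

Now $z^{SL}/z(u,r)\le r^{SL}/\min\{Z_A,Z_B\}$. By Lemma 3.3, it suffices to prove
$$(1/\lambda+5)(x+\lambda y)\ge\nu\tag{6}$$
for the two pairs

- (a) $x=\tau^2$ and $y=(1-\tau)(1+\tau+E)$;
- (b) $x=\frac{24}{25}\tau^{3/2}$ and $y=\sqrt{1-\tau}\,(1-\tau+E)$.

By the Cauchy–Schwarz inequality, the left-hand side of (6) is at least $P=(\sqrt y+\sqrt{5x})^2$.

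*Case $\tau\ge1/4$.* In (a), $\sqrt P\ge\sqrt{1-\tau^2}+\sqrt5\,\tau$. In (b), $\sqrt P\ge(1-\tau)^{3/4}+\sqrt{4.8}\,\tau^{3/4}$. Both functions are concave and exceed $3/2$ at $\tau=1/4$ and at $\tau=1$. Thus $P>2\ge\nu$.

*Case $\tau<1/4$.* The left-hand side of (6) is affine and non-decreasing in $E$, and $\nu=2$ for $E\ge1$. It is therefore enough to check $P\ge1+2\sqrt5\,\tau+E$ at $E=0$ and $E=1$.

In (a) with $E=0$,
$$P\ge1+4\tau^2+2\sqrt5\,\tau(1-\tau^2)\ge1+2\sqrt5\,\tau.$$
In (a) with $E=1$, we have $y=2-\tau-\tau^2>25/16$, so
$$P\ge2-\tau+\tfrac52\sqrt5\,\tau\ge2+2\sqrt5\,\tau.$$

In (b), $\sqrt{5x}\ge\sqrt{9.6}\,\tau\ge3.09\tau$. Concavity on $[0,1/4]$ gives $(1-\tau)^{3/4}\ge1-0.8\tau$ and $\sqrt{1-\tau}\ge1-0.6\tau$. For $E=0$, we obtain
$$P\ge(1+2.29\tau)^2\ge1+2\sqrt5\,\tau.$$
For $E=1$, we have $y\ge2-2.2\tau>1.44$, so
$$P\ge2-2.2\tau+2\cdot1.2\cdot3.09\,\tau\ge2+2\sqrt5\,\tau.$$
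This proves (6), and with it both upper bounds.

We now prove part 1. Fix $t\in[0,1]$. Place one customer of a least likely realization at $(-1,0)$, and all other customers at $(t,0)$. Then $r^{SL}=1+t$, and (3) is an equality for the zone of radius $t$ centred at the origin. With $q=1$ and $N\to\infty$ we have $B/A\to0$, so
$$\Gamma\ge\frac{1+t}{t^2+\lambda(1-t^2)}.$$
The choice $t=1$ gives $\Gamma\ge2$, which suffices if $\lambda>2$. If $\lambda\le2$, the choice $t=\lambda/2$ also gives
$$\Gamma\ge\frac1\lambda\cdot\frac{1+\lambda/2}{1+\lambda/4-\lambda^2/4}\ge\frac1\lambda+\frac14.$$

Finally, let $K=3$, $p_1=p_2=p_{\min}$ and $q=1$, with $n$ even. Realization 1 has $n-1$ customers at $(15,0)$ and one at $(-15,0)$. Realization 2 has $n/2$ customers at each of $(8,\pm6)$. Realization 3 lies at the origin. As $n\to\infty$, the value $3\Phi$ tends to

- $15+\sqrt{85}<25$ at $(15,0)$;
- $25$ at the origin;
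- $16+\sqrt{85}$ at $(8,\pm6)$;
- more than $30$ at $(-15,0)$.

Hence $r^{SL}=30$ for large $n$. The zone of radius zero at the origin costs $25\beta p_{\min}(A+B)$, so $\Gamma\ge6/(5\lambda)$. □

The realizations in Theorem 3.3 of [5] are equiprobable. For that case we obtain the growth of the ratio up to an additive constant, for every $K$.

**Corollary 3.1** *With $K\ge1$ equiprobable realizations,*
$$\frac{\alpha K}\beta+\frac14\le\Gamma\le\frac{\alpha K}\beta+5.$$

*Proof* Theorem 3.2 leaves only the upper bound for $K\le3$. In that case $\lambda>1/3$, so Theorem 3.1 and Lemma 3.1 give $\Gamma\le\max\{2,\,3/(\sqrt2\lambda)\}\le1/\lambda+5$. □

Linear growth does not require large $N$ or $q$. The instance used for part 1, with $t=0$, has ratio at least $\alpha K/\beta$ already for $N=1$ and $q=2$, the values used in [5].

## 4 The Approach based on the Second-Order Cone Model

The *SSOCP* replaces $D_1(r)$ by $\theta^*\pi r^2$ and $D_2(r,s)$ by $\phi^*\pi(s^2-r^2)$. The coefficients are least-squares fits over a fixed range of radii, sampled with a step $\Delta$. The customers of each salesman are enclosed in an ellipse, which is part of the input.

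For $N=1$, let $\hat r_k(u)$ be the radius needed to cover the ellipse of realization $k$ from $u$. The model of [5, Section 4] is then equivalent to
$$\min_{u,\ r\ge0}\ r^2+\kappa\sum_kp_k\big(\hat r_k(u)^2-r^2\big)^+,\qquad\kappa=\frac{\beta\phi^*}{\alpha\theta^*}.\tag{7}$$
Let $z^{SSOCP}$ be the cost (1) of an optimal solution of (7), with the radius reduced to $\rho(u)$ if it is larger.

**Theorem 4.1** *Fix $\alpha$, $\beta$, $L$ and $\Delta$. There are a constant $C>0$ and instances with $N=1$, $q=2$ and arbitrarily many equiprobable realizations such that $z^{SSOCP}/z^*\ge C\sqrt K$.*

*Proof* By the normal equations, $\theta^*$ and $\phi^*$ are linear forms in $A$ and $B$, with positive coefficients that depend only on the fitting grid. Hence $\kappa\le\kappa_0$ for a positive integer $\kappa_0$ that does not depend on the instance.

Choose units so that the square is $[-2,2]^2$. For a positive integer $m$, let $K=4\kappa_0m$ and $\varepsilon=K^{-1/2}\le1/2$. Then $A=K$ and $B\le1.43\sqrt K\le K$. The realizations are as follows.

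- There are $m$ *wide* realizations, with customers at $(0,\pm\varepsilon)$. Their ellipse is the disc of radius $\varepsilon$ around the origin.
- One realization has both customers at $(1,0)$, and all the remaining ones have both customers at the origin. Their ellipses are the discs of radius $\varepsilon^2/3$ around these points.

The zone of radius $\varepsilon$ centred at the origin gives
$$z^*\le\alpha(A\varepsilon^2+B\varepsilon^{3/2})+\beta(A+B)/K\le5\beta.$$

Let $(u,r)$ be optimal for (7). We claim that $r\le\|u\|+\varepsilon^2/3$. Otherwise, lowering $r^2$ by a small $\zeta>0$ saves $\zeta$ and adds at most $\kappa\zeta(m+1)/K\le\zeta/2$, a contradiction.

By (5), the total cost in an uncovered realization $k$, first stage included, is at least $\alpha Ar_k(u)$. In any realization it is at least $\alpha Ar_k(u)^2/\rho(u)$. A wide realization has $r_k(u)^2\ge\|u\|^2+\varepsilon^2$.

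- If $\|u\|\le1$, then $r_k(u)>\|u\|+\varepsilon^2/3$. The realization is uncovered and costs at least $\alpha A\varepsilon$.
- If $\|u\|>1$, then $\rho(u)\le2\|u\|$. The realization costs at least $\alpha A/2\ge\alpha A\varepsilon$.

The wide realizations have total probability $1/(4\kappa_0)$. Therefore
$$\frac{z^{SSOCP}}{z^*}\ge\frac{\alpha\sqrt K}{20\beta\kappa_0}.\qquad\square$$

## 5 An Approach based on Grids of Centres and Radii

The cost (1) jumps when a realization leaves the zone, so a small move of the centre can be expensive. The next lemma shows that a matching increase of the radius avoids this.

**Lemma 5.1** *Let $(u,r)$ be a solution, and let $M=\sum_kp_k\max\{r,r_k(u)\}$. If $0<\eta\le1/5$ and $\|v-u\|\le\delta\le\eta M$, then*
$$z\big(v,\min\{r+\delta,\rho(v)\}\big)\le(1+5\eta)\,z(u,r).$$

*Proof* Write $\rho=\rho(u)$, $r_k=r_k(u)$ and $z(u,r)=\alpha f(r)+\beta Q$. Here $f(s)=As^2/\rho+Bs^{3/2}/\sqrt\rho$, and $Q$ is the sum in (1). Primes refer to the new solution.

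We first show that $Q'\le(1+3\eta)Q$. If $r'=\rho(v)$, then $Q'=0$. Otherwise $r'=r+\delta$, and
$$t'\ge\frac{r+\delta}{\rho+\delta}\ge t,\qquad r_k'-r'\le r_k-r,\qquad r_k'+r'\le r_k+r+2\delta.$$
So covered realizations remain covered. For any other realization, $D_2$ increases by at most $2\delta D_2(r,r_k)/(r+r_k)$.

Put $H=A(1-t)+B\sqrt{1-t}$. For $r_k>r$,
$$(r_k-r)H\le D_2(r,r_k)\le(r_k+r)H.$$
The left inequality gives $(M-r)H\le Q$. By the right inequality and $\delta\le\eta r+\eta(M-r)$, the increase is at most
$$\eta D_2(r,r_k)+2\eta(M-r)H\le\eta D_2(r,r_k)+2\eta Q.$$
Summing with the weights $p_k$ proves the claim.

We turn to the first stage. The function $f$ is increasing and convex, and $f(cs)\le c^2f(s)$ for $c\ge1$. Since $M\le\rho$, we also have $\rho(v)\ge(1-\eta)\rho$. Hence
$$D_1'\le\frac{f(r+\eta M)}{1-\eta}\le\frac{(1+\eta)^2}{1-\eta}f\Big(\frac{r+\eta M}{1+\eta}\Big)\le(1+3\eta)\big(f(r)+\eta f(M)\big).$$
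Jensen's inequality and (5) give
$$f(M)\le\sum_kp_kf(\max\{r,r_k\})\le\tfrac{25}{24}\big(f(r)+Q\big)\le\frac{25\,z(u,r)}{24\,\alpha}.\tag{8}$$
The new cost is therefore at most $(1+3\eta)(1+\frac{25}{24}\eta)\,z(u,r)\le(1+5\eta)\,z(u,r)$. □

For $0<\varepsilon\le1$, consider the following approach.

*GRID*

1. Pick any customer $x_k\in S_k$ for each $k$. Set $u_0=\sum_kp_kx_k$, $\rho_0=\rho(u_0)$ and $J=\lceil20/\varepsilon\rceil+2$.
2. For $j=0,\dots,\lceil\log_2(4/p_{\min})\rceil$, set $\sigma=2^{1-j}\rho_0$ and $h=\varepsilon\sigma/20$. For all integers $i_1,i_2\in[-J,J]$:
   - (a) Set $v=u_0+h(i_1,i_2)$, and compute $r_1(v),\dots,r_K(v)$.
   - (b) Evaluate $z(v,\min\{ih,\rho(v)\})$ for $i=0,\dots,J$.
3. Return the cheapest solution found.

**Theorem 5.1** *In every instance, GRID returns a solution of cost at most $(1+\varepsilon)z^*$. The number of arithmetic operations, comparisons and square roots it uses is*
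$$O\Big(\Big(\frac R{\varepsilon^2}+\frac K{\varepsilon^3}\Big)\log\frac2{p_{\min}}\Big).$$

*Proof* Each value of $j$ involves $O(\varepsilon^{-2})$ centres, and each centre takes $O(R+K/\varepsilon)$ operations. This gives the count.

For the cost, it suffices to compare the output with any solution $(u,r)$ satisfying $z(u,r)\le z(u_0,\rho_0)=\alpha(A+B)\rho_0$. Define $M$ as in Lemma 5.1. Then $r\le M$ and
$$\|u-u_0\|\le\sum_kp_kr_k(u)\le M\le\rho(u).$$
It follows that $\rho_0\le2\rho(u)$, so $M\ge p_{\min}\rho(u)\ge p_{\min}\rho_0/2$. It also follows that
$$f(M)\ge\frac{(A+B)M^2}{\rho(u)}\ge\frac{(A+B)M^2}{\rho_0+M}.$$
By (8), $24M^2\le25\rho_0(\rho_0+M)$, which implies $M\le2\rho_0$.

Hence one of the scales satisfies $M\le\sigma<2M$. At that scale, some centre $v$ has $\|v-u\|\le h$, and some $i\le J$ has $r+h\le ih\le r+2h$. With $\delta=ih-r$,
$$\|v-u\|\le\delta\le2h\le\varepsilon M/5.$$
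Lemma 5.1 with $\eta=\varepsilon/5$ completes the proof. □

## 6 Conclusions

Under the cost convention of [5], the worst case of the *SL* is governed by $\lambda=\beta p_{\min}/\alpha$. The ratio is exactly $2/g(\lambda)$ with one or two realizations, and it is $1/\lambda$ up to an additive constant with four or more. The *SSOCP* also has unbounded ratio, whereas the original cost can be approximated within any factor $1+\varepsilon$. We have not determined the exact additive term for $K\ge4$, nor the exact leading coefficient for three realizations with arbitrary probabilities.
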